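\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\usepackage{hyperref}

\newcommand{\OPT}{\textsc{Opt}\xspace}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\begin{document}
\title{A Simple Lower Bound for Cache Management in Mixture-of-Experts LLMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Simple Lower Bound for MoE Cache Management}
\institute{}
\maketitle

\begin{abstract}
A Mixture-of-Experts language model produces each token by traversing its
layers in order and calling on a few experts in each. Angelopoulos, Marchal,
Obrecht and Simon modeled the caching of these experts as {\em layered
paging}. Their main theorem is a lower bound of
$\max(H_n,\frac{\log \ell}{6n})$ on the randomized {\em competitive ratio},
for $\ell$ layers of $n$ experts and a cache of size $k=n\ell-1$. It is
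derived from the cover time of a parallel coupon collector.

We give a short, self-contained proof whose only probabilistic ingredient is
the union bound. It yields the stronger bound $H_{k-\ell+1}$ whenever
$\ell\leq k<n\ell$. For $k=n\ell-1$, this is within an additive $1/(n-1)$ of
the optimal ratio.
\end{abstract}

\section{Introduction}

In a Large Language Model (LLM) built as a Mixture of Experts (MoE), each
token activates only a small part of the weights. When the whole model does
not fit in fast memory, the system keeps some experts in a cache and loads the
others on demand. This is a paging problem with an additional regularity: the
layers are visited in a fixed cyclic order, so the algorithm always knows the
layer of the next request.

Angelopoulos, Marchal, Obrecht and Simon~\cite{amos} formalized this setting
as {\em layered paging}, with $\ell$ layers, $n$ experts per layer and a cache
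of size $k$. Their main theorem~\cite[Theorem~4]{amos} limits the benefit of
this regularity: no randomized algorithm has a competitive ratio below
$\max(H_n,\frac{\log\ell}{6n})$, where $H_n=1+\frac12+\dots+\frac1n$. The
proof takes $k=n\ell-1$, applies Yao's principle, and draws the requests
independently. The difficulty then lies in the offline cost. To bound it, one
needs the classical coupon collector formula, a tail estimate for $\ell$
collectors working in parallel, and a renewal argument that counts blocks of
random length. This suggests the following question:

{\em Can the lower bound be obtained from an input whose offline cost is
evident, with no cover time to estimate?}

\subsection{Contribution}

We show that it can. Our input is deterministic, and consists of phases of
fixed length, each of which costs the offline algorithm a single miss. A phase
has $k-\ell+1$ blocks. Each block is selected among $u$ candidates, for
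$u=k-\ell+1,\dots,1$. The candidates together request more pages than the
cache can hold, so one of them causes an online miss with probability at
least $1/u$. Summing over $u$ gives the lower bound $H_{k-\ell+1}$, which
dominates both terms of the bound of~\cite{amos} at once. Yao's principle, the
two coupon collector estimates and the renewal argument are no longer needed,
and no earlier result on paging is used in their place.

Section~\ref{sec:model} recalls the model. Section~\ref{sec:competitive}
states the bound, compares it with that of~\cite{amos}, and proves it.

\subsection{Related Work}

For standard paging, the optimal competitive ratio is $k$ for deterministic
algorithms~\cite{st} and $H_k$ for randomized ones. The randomized lower bound
is due to Fiat et al.~\cite{fiat}, following a harmonic bound for uniform task
systems~\cite{bls}, and the matching algorithm is due to McGeoch and
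Sleator~\cite{ms}. The lower bound has a second proof, by Raghavan, based on
Yao's principle and the coupon collector (see~\cite[Chapter~13]{mr}). This is
the proof that is extended to several layers in~\cite{amos}, and we know of no
other proof of the layered bound.

Our argument descends instead from the proof of Fiat et
al.~\cite[Theorem~4]{fiat}. We take from it the phases on $k+1$ pages, the
repetition of pages already requested in the phase, and the charge of $1/u$
when $u$ pages remain. There, the repetitions come from a loop that monitors
the algorithm's miss probabilities, and the charge follows from a case
analysis. Yan and Gan~\cite[Section~2.2]{yg} use a similar loop for finite
mixtures of deterministic policies. We simply repeat each earlier page, a
common device in paging lower bounds for which we claim no novelty. The idea
of changing a round in a single layer, and the quantity $k-\ell+1$, come from
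the {\em deterministic} lower bound of~\cite[Theorem~2]{amos}. What we add is
the combination of these ideas into a direct proof of the randomized bound for
layered paging.

\section{Layered Paging: the Model}
\label{sec:model}

We use the definitions of~\cite{amos}. There is one {\em page} per expert, and
the $n\ell$ pages are partitioned into layers $L_1,\dots,L_\ell$ of size $n$.
An input $\sigma$ requests a page of $L_1$, then one of $L_2$, and so on
cyclically. A {\em round} is a list of $\ell$ pages, one from each layer in
order, so any concatenation of rounds is a valid input. We identify a round
with its set of pages.

The cache holds at most $k$ pages, and its initial content is arbitrary. A
request to a page outside the cache is a {\em miss}: the page is loaded at
cost $1$, and another page is evicted if the cache is full. All other requests
are free. An online algorithm selects its evictions without seeing future
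requests. We write $A(\sigma)$ for the cost of algorithm $A$ on $\sigma$, and
$\OPT(\sigma)$ for the least cost achievable when $\sigma$ is known in
advance.

\begin{definition}[Competitive Ratio]
A randomized online algorithm $A$ is $r$-competitive if, for some constant
$c$, all inputs $\sigma$ satisfy
\[
\mathbb{E}(A(\sigma))\leq r\cdot\OPT(\sigma)+c.
\]
Here $\sigma$ is fixed and only the choices of $A$ are random. The competitive
ratio of $A$ is the infimum of such $r\geq 0$.
\end{definition}

\section{Competitive Analysis of Randomized Algorithms}
\label{sec:competitive}

This section is devoted to the following lower bound.

\begin{theorem}
\label{thm:main}
If $\ell\leq k<n\ell$, then no randomized algorithm for layered paging has a
competitive ratio smaller than $H_{k-\ell+1}$.
\end{theorem}

We first check that it contains the main theorem of~\cite{amos}, whose
instance has $k=n\ell-1$.

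\begin{corollary}
\label{cor:amos}
If $n,\ell\geq2$ and $k=n\ell-1$, then no randomized algorithm for layered
paging has a competitive ratio smaller than $\max(H_n,\frac{\log\ell}{6n})$.
\end{corollary}

\begin{proof}
We have $k-\ell+1=(n-1)\ell\geq\max(n,\ell)$, and
$H_\ell\geq\ln\ell\geq\frac{\log\ell}{6n}$.
\qed
\end{proof}

The condition $n,\ell\geq 2$ is not written in~\cite[Theorem~4]{amos}, but it
cannot be dropped. For $\ell=1$ and $n\geq2$, the problem is standard paging
on $n$ pages, where the ratio $H_{n-1}<H_n$ is
achievable~\cite{fiat,ms}. In this case Theorem~\ref{thm:main}, with $k=n-1$,
gives the correct value $H_{n-1}$. For $n=1$, all requests are known in
advance, so the ratio $1$ is achievable however large $\ell$ is.

The new bound is also nearly tight. For every $k$, standard paging admits an
$H_k$-competitive algorithm~\cite{ms}, which applies in particular to layered
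inputs. When $k=n\ell-1$ and $n\geq2$, the difference between the two bounds
is
\[
H_k-H_{k-\ell+1}\leq\frac{\ell-1}{(n-1)\ell+1}<\frac1{n-1}.
\]
For this cache size, the optimal ratio is therefore $\ln(n\ell)+O(1)$ even if
$n$ and $\ell$ both grow, a case left open in~\cite{amos}. For instance, with
$n=8$ and $\ell=32$, the lower bound rises from $H_8\approx2.72$ to
$H_{224}\approx5.99$, while the upper bound is $H_{255}\approx6.12$.

The proof requires one piece of notation. For a round $R$ and a page $q$, let
$R[q]$ be the round obtained from $R$ by substituting $q$ for the page of the
same layer.

\begin{proof}[Theorem~\ref{thm:main}]
Let $A$ be a randomized online algorithm and let $m=k-\ell+1$. Fix a round
$R_0$ and a set $S\supseteq R_0$ of $k+1$ pages. The input $\sigma$ consists
of $T$ phases. Each phase is built from a round $R\subseteq S$, which is $R_0$
for the first phase and the last round of the preceding phase otherwise. For
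an ordering $q_1,\dots,q_m$ of $S\setminus R$, chosen below, the phase is the
concatenation of the blocks $B_1,\dots,B_m$, where
\[
B_i \;=\; R,\ R[q_1],\ R[q_2],\ \dots,\ R[q_i].
\]

\smallskip\noindent{\em Online cost.}
Suppose that the input has been fixed up to the start of $B_i$, and let $C$ be
the random content of the cache of $A$ at that point. There remain $u=m-i+1$
candidates for $q_i$, hence $u$ candidates for $B_i$. Together these blocks
request all $k+1$ pages of $S$, so at least one of them requests a page
outside $C$. By the union bound, some fixed candidate does so with probability
at least $1/u$, and we choose it. This choice depends only on the distribution
of $C$, so $\sigma$ does not depend on the random choices of $A$. The expected
cost of $B_i$ is at least $1/(m-i+1)$, and summing over all blocks gives
$\mathbb{E}(A(\sigma))\geq T H_m$.

\smallskip\noindent{\em Offline cost.}
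Call $q_m$ the {\em final page} of its phase. Within the phase it is requested
only once, in the last round. Before this request in the first phase, the
pages requested are exactly the $k$ other pages of $S$; load and keep them, at
cost at most $k$. From then on, whenever a phase requests its final page,
evict the final page of the next phase (any page, in the last phase). By
construction the evicted page is not in the current round, so it is not needed
until the last round of the next phase. Meanwhile all other pages of $S$ are
in the cache. Hence $\OPT(\sigma)\leq k+T$.

\smallskip
If $A$ is $r$-competitive, then $T H_m\leq r(k+T)+c$ for every $T$, and
therefore $r\geq H_m$.
\qed
\end{proof}

As an illustration, take $L_1=\{a,a'\}$, $L_2=\{b,b'\}$ and $k=3$. With
$R=ab$, $q_1=b'$ and $q_2=a'$, the phase is
\[
\underbrace{ab,\ ab'}_{B_1},\quad \underbrace{ab,\ ab',\ a'b}_{B_2}.
\]
The next phase is built from $a'b$. Its final page, either $a$ or $b'$, is the
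page that the offline algorithm evicts to make room for $a'$.

If $A$ is deterministic, every probability in the proof is $0$ or $1$, so each
chosen block costs at least $1$. The same construction thus also gives the
deterministic lower bound $k-\ell+1$ of~\cite[Theorem~2]{amos}.

\section{Conclusion}

The randomized lower bound for layered paging follows from an explicit request
pattern and the union bound. The resulting value $H_{k-\ell+1}$ is the
harmonic counterpart of the deterministic bound $k-\ell+1$. With the upper
bound of~\cite{ms}, it shows that the optimal randomized ratio is
$\ln k+O(1)$ throughout the range $2\ell-1\leq k<n\ell$. For $\ell\geq2$, we
have not determined the exact ratio, which lies between $H_{k-\ell+1}$ and
$H_k$.

\begin{thebibliography}{7}

\bibitem{amos}
Angelopoulos, S., Marchal, L., Obrecht, A., Simon, B.: Cache management for
Mixture-of-Experts LLMs -- extended version. arXiv:2509.02408 (2025)

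\bibitem{bls}
Borodin, A., Linial, N., Saks, M.: An optimal online algorithm for metrical
task systems. In: Proceedings of the 19th ACM Symposium on Theory of
Computing, pp. 373--382 (1987)

\bibitem{fiat}
Fiat, A., Karp, R.M., Luby, M., McGeoch, L.A., Sleator, D.D., Young, N.E.:
Competitive paging algorithms. Journal of Algorithms \textbf{12}(4), 685--699
(1991)

\bibitem{ms}
McGeoch, L.A., Sleator, D.D.: A strongly competitive randomized paging
algorithm. Algorithmica \textbf{6}, 816--825 (1991)

\bibitem{mr}
Motwani, R., Raghavan, P.: Randomized Algorithms. Cambridge University Press
(1995)

\bibitem{st}
Sleator, D.D., Tarjan, R.E.: Amortized efficiency of list update and paging
rules. Communications of the ACM \textbf{28}(2), 202--208 (1985)

\bibitem{yg}
Yan, R., Gan, T.: How much initial randomness does paging need?
arXiv:2612.40597

\end{thebibliography}
\end{document}
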